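# Batch Prediction for Large New Groups: Signed Ranks and Near-Minimax Rates for Monotone Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction across groups can bound a function of a new group when the calibration groups are at least as large as the new one. We ask what is possible when they are smaller. We observe $K$ i.i.d. groups, each with $n$ conditionally i.i.d. real scores, and seek an upper prediction bound for a coordinatewise monotone function of $m\ge n$ scores from a new group. We assume no smoothness or moments.

We introduce *signed batch PI*, which evaluates the target at calibration order statistics whose ranks are drawn from a signed measure. It has finite-sample coverage. With $L=\min\{n,\log K\}$, it matches an oracle that knows the distribution up to an excess coverage level of
$$(\log n)\sqrt{m/(nL)}$$
times a power of $\log L$. For $m\ge Cn$, we prove that this is the minimax rate over monotone targets, up to a power of $\log L$.

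Thus, with exponentially many groups, samples of size $n$ calibrate every monotone function of $n^{2-o(1)}$ observations, and the exponent two is optimal. Polynomially many groups do not suffice in the worst case, even when $m$ is a large constant multiple of $n$. Without monotonicity, no number of groups helps in the worst case once $m>n$.

## 1 Introduction

Suppose that a predictor has been evaluated on $n$ patients at each of $K$ hospitals, and will be deployed on $m$ patients at a new hospital. We would like to bound a summary of its errors there, such as their mean, a quantile, or the average of the worst few. Deployments are often larger than evaluations, so $m>n$. The target is then a statistic of which we have never observed a single realization.

Lee, Tchetgen Tchetgen and Dobriban (2024) developed *batch predictive inference* (batch PI) for a single exchangeable population. They singled out monotone functions of real scores as a broad class of targets that can be bounded through ranks, and they asked how to perform such inference for new groups in hierarchical data. We study this question in the case $m>n$, where exchangeability across groups no longer supplies an answer.

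Two obstacles arise.

1. *Resolution.* A calibration group reveals its score distribution to accuracy $n^{-1/2}$, whereas the target responds to changes of size $m^{-1/2}$. Adding groups does not make any one group better known.
2. *Tails.* The target may depend on scores more extreme than those in a typical calibration group, and on all intermediate tail scales at once.

We show that monotonicity alone overcomes both obstacles, for batches of nearly quadratic size, and we determine almost exactly how many groups this takes.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $S_{(1)}\le\dots\le S_{(n)}$ for order statistics. For $r\in[n]^m$, let $S_{(r)}=(S_{(r_1)},\dots,S_{(r_m)})$. A signed measure $\mu$ on a finite set has norm $\|\mu\|=\sum_r|\mu(r)|$. All functions are measurable. The letters $c,C$ denote positive absolute constants that may change between occurrences, and a subscript $\alpha$ or $\rho$ indicates dependence on that parameter.

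### 1.1 Main contributions

1. **A signed rank representation.** We construct one signed measure on rank vectors that approximates the law of every monotone function of $m\ge n$ i.i.d. scores, using only $n$ scores. The same measure works for every distribution on $\mathbb R$ (Theorem 1).

2. **A valid procedure for new groups.** Averaging over groups gives a prediction bound with finite-sample coverage and an oracle inequality (Theorem 2).

3. **Near-minimax optimality.** For $m\ge C_\alpha n$, we prove a lower bound that matches the rate up to a power of $\log\min\{n,\log K\}$ (Theorem 3). It covers all procedures, whether or not they use ranks.

4. **The role of monotonicity.** In the worst case, extrapolation by even one observation is impossible for arbitrary targets, and also for targets that are monotone in two scores per observation (Proposition 1).

### 1.2 Problem setting

Let $(Z_i,P_i)$, $i\in[K+1]$, be i.i.d. from an unknown law $\Pi$. Here $Z_i$ is an observed group feature, possibly absent, and $P_i$ is an unobserved distribution on $\mathbb R$. Given these pairs, the scores are independent, and those in group $i$ have law $P_i$. A score might be a residual $|Y-\hat\mu(X)|$, with $\hat\mu$ fitted on separate data.

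The calibration data are $Z_i$ and $S_{i,1},\dots,S_{i,n}$ for $i\in[K]$. The target is
$$T=h(Z_{K+1};S_{K+1,1},\dots,S_{K+1,m}).$$
Throughout, $m\ge n\ge2$, $K\ge55$, $\alpha\in(0,1)$, and $L=\min\{n,\log K\}$.

**Condition 1 (Monotonicity).** The known real-valued function $h$ is nondecreasing in each score.

This is the condition of Lee et al. (2024), except that we do not require symmetry in the scores.

A procedure is a possibly randomized function $B\in[-\infty,\infty]$ of the calibration data. It is *valid* if
$$\mathbb P\{T\le B\}\ge1-\alpha\quad\text{for every }\Pi.$$
Let $Q_\tau=\inf\{t:\mathbb P\{T\le t\}\ge\tau\}$, with $\inf\emptyset=\infty$. An oracle that knows $\Pi$ would report $Q_{1-\alpha}$. We say that a valid procedure has *excess at most $\varepsilon$* if
$$\mathbb P\{B\le Q_{1-\alpha+\varepsilon}\}\ge1-\varepsilon\quad\text{for every }\Pi.$$
This criterion does not depend on the scale of $T$, and it allows atoms. Let $\mathcal E(h)$ be the infimum of the attainable excesses, and let
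$$\mathcal E(n,m,K)=\sup\{\mathcal E(h):h\text{ satisfies Condition 1}\}.$$
Lower prediction bounds follow by reflection, and intervals follow by splitting $\alpha$.

### 1.3 Related work

Batch PI rests on the joint law of the test ranks; see also Gazin et al. (2024). For hierarchical data, Dunn et al. (2023), Lee, Barber and Willett (2023), Dobriban and Yu (2025), and Mallick et al. (2026) construct prediction sets for individual outcomes. Duchi et al. (2025) cover a prescribed fraction of a new group, assuming that whole groups, including their sizes, are exchangeable. That assumption excludes our setting when $m>n$.

The closest quantitative results concern binary scores. Tian et al. (2017) estimate the distribution of the biases of many coins to Wasserstein accuracy $1/n$, from $n$ tosses per coin. Vinayak et al. (2019) obtain the rate $(n\log K)^{-1/2}$ in a range with fewer coins. The scale $nL$ in our results originates in these works, and our Lemma 1 is a total variation counterpart of the Bernstein coefficient bound of Vinayak et al. Recent work on pass@$k$ studies extrapolation of the probability of at least one success (Singh and Singh, 2026; arXiv:2612.08876). Li et al. (2015) learn mixtures on finite alphabets, with guarantees that depend on the alphabet or on the dimension of the mixture. In our problem the latent parameter is an entire distribution on $\mathbb R$, and the target may be discontinuous and sensitive to its tails.

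Several ideas in the proofs have earlier sources. Extrapolation by signed weights goes back to Good and Toulmin (1956); see also Orlitsky et al. (2016). Axelrod et al. (2020) study enlarging a sample without signed weights, in total variation. Our recursive placement of points resembles Lévy's construction of Brownian motion and the tree mechanism of Dwork et al. (2010). Multidimensional amplitude estimation (van Apeldoorn, 2021) suggested that a quadratic gain could hold for a whole distribution function, although we use no quantum result. The lower bounds use standard constructions of limited independence (Joffe, 1974; Alon et al., 1986).

## 2 Main results

### 2.1 Baseline approaches

If $m=n$, we can evaluate $h$ on each calibration group and apply split conformal prediction. If $m>n$, a natural substitute is to draw a random rank vector $r\in[n]^m$ in each group and evaluate $h$ at $S_{(r)}$. The ordinary bootstrap has this form.

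No probability distribution on $[n]^m$ reproduces the law of all monotone targets. Take uniform scores, $m\ge2n$, and $t=2^{-1/n}$. The maximum of the resampled batch exceeds $t$ with probability at most $1/2$, whereas the maximum of a real batch does so with probability at least $3/4$. We therefore allow negative weights.

### 2.2 Proposed method: signed batch PI

For $0<\rho<1/2$, call a function of $m$ scores *$\rho$-trimmed* if it depends only on the order statistics with indices in $[\rho m,(1-\rho)m]$.

**Theorem 1 (Signed rank representation).** Let $m\ge n\ge2$ and $1\le\Lambda\le n$.

(a) There is a signed measure $\mu$ on $[n]^m$, depending only on $(n,m,\Lambda)$, with total mass one and $\|\mu\|\le e^\Lambda$, that has the following property. For every distribution $P$ on $\mathbb R$ and every coordinatewise nondecreasing $f:\mathbb R^m\to[0,1]$,
$$\Big|\sum_r\mu(r)\,\mathbb E_{P^n}f(S_{(r)})-\mathbb E_{P^m}f\Big|\le\eta:=C_0\log^{7/2}(e\Lambda)\,\log(en)\sqrt{\frac m{n\Lambda}},\tag{1}$$
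where $C_0$ is an absolute constant.

(b) If $f$ is restricted to be $\rho$-trimmed, the same holds, for a measure that also depends on $\rho$, with
$$\eta=C_\rho\log^3(e\Lambda)\sqrt{m/(n\Lambda)}.$$

The proof is in Appendix A. Its starting point is that a signed combination of order statistics can have a probability density much more concentrated than that of any single order statistic. We use this to place sample points near prescribed quantiles. We place them along a binary tree, which keeps both the accumulated error and the product of the weights small. Monotonicity then traps $f$ between its values on two slightly shifted i.i.d. batches.

The factor $\log n$ is a product of two square roots. One comes from dividing the budget $\Lambda$ among about $\log n$ tail scales. The other comes from accumulating Hellinger distance over those scales.

The norm of $\mu$ inflates the variance, which we reduce by averaging over groups.

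> **Algorithm 1: Signed batch PI**
>
> **Input:** Calibration data, target function $h$, batch size $m$, level $\alpha$.
>
> **Step 1:** Take $\mu$ and $\eta$ from Theorem 1 with $\Lambda=\min\{n,\frac14\log K\}$. Set $W=\|\mu\|$ and $\kappa=\eta+W\sqrt{2\log(4K)/K}$.
>
> **Step 2:** Independently for each $i\in[K]$, draw $r^i\sim|\mu|/W$ and compute $T_i^*=h(Z_i;S_{i,(r^i)})$.
>
> **Step 3:** Form $\widehat G(t)=\frac WK\sum_{i=1}^K\operatorname{sign}(\mu(r^i))\,\mathbb 1\{T_i^*\le t\}$.
>
> **Return:** $B=\inf\{t:\widehat G(t)\ge1-\alpha+\kappa+1/K\}$ if $\kappa+1/K\le\alpha$, and $B=\infty$ otherwise.

**Theorem 2 (Validity and oracle inequality).** In the model of Section 1.2, under Condition 1, Algorithm 1 is valid and has excess at most
$$C\log^{7/2}(eL)\,\log(en)\sqrt{\frac m{nL}}.$$
If $h(z;\cdot)$ is $\rho$-trimmed for every $z$, and we use the measure of Theorem 1(b), the excess is at most $C_\rho\log^3(eL)\sqrt{m/(nL)}$.

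The algorithm evaluates $h$ once per group and involves no optimization over rank vectors.

### 2.3 Optimality

**Theorem 3 (Minimax lower bound).** For each $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$ such that, whenever $m\ge C_\alpha n$,
$$\mathcal E(n,m,K)\ge c_\alpha\min\Big\{1,\ \log\frac{en}L\,\sqrt{\frac m{nL}}\Big\}.$$
The bound holds for a symmetric target, with finitely supported scores and no group features.

The hard target indicates whether the largest of several average monotone losses exceeds a threshold. Since $\log(en)\le\log(en/L)\log(eL)$, Theorems 2 and 3 determine $\mathcal E(n,m,K)$ within a factor $C_\alpha\log^{9/2}(eL)$.

For fixed $\alpha$, $m\ge C_\alpha n$ and $n\to\infty$, they give the following conditions for the minimax excess to vanish.

| Regime | Necessary | Sufficient |
|---|---|---|
| $K\ge e^n$ | $m=o(n^2)$ | $m=o(n^2/\log^9n)$ |
| $\log K\asymp n^a$, $0<a<1$ | $m=o(n^{1+a}/\log^2n)$ | $m=o(n^{1+a}/\log^9n)$ |
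| $m=O(n)$ | $\log K\gg\log^2n$ | $\log K\gg\log^2n\,(\log\log n)^7$ |

The last row shows that the tails carry a real cost. If $K\asymp n^a$, Theorem 2 gives vanishing excess for all $\rho$-trimmed monotone targets, with $\rho$ fixed, as long as $m=o(n\log n/(\log\log n)^6)$. For the full monotone class, the excess stays bounded away from zero already at $m=\lceil C_\alpha n\rceil$.

The results also have a consequence for exchangeable sequences.

**Corollary 1.** Suppose that the first $n$ coordinates of two infinite exchangeable real sequences have the same joint law. For $m\ge n$, their probabilities of any increasing event in the first $m$ coordinates differ by at most $C\sqrt m\log^{9/2}(en)/n$. For $m\ge Cn$, a difference of at least $c\min\{1,\sqrt m/n\}$ can occur.

### 2.4 Targets without the monotone structure

Ignoring the data already gives $\mathcal E(h)\le\min\{\alpha,1-\alpha\}$. Indeed, we may return $\infty$ always, or return $-\infty$ with probability $\alpha$ and $\infty$ otherwise.

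**Proposition 1.** For every $m\ge n+1$ and every $K$, the supremum of $\mathcal E(h)$ over symmetric, not necessarily monotone, targets equals $\min\{\alpha,1-\alpha\}$. The same holds over coordinatewise monotone targets when each observation carries two real scores.

## 3 Use cases

### 3.1 Aggregate losses in a new group

Theorem 2 applies to the total loss of a new group and to the average of its largest losses, even under heavy tails. It also applies to targets that depend on the order of the batch, such as the longest wait in a single-server queue with fixed arrival times and random service times.

### 3.2 Simultaneous prediction sets

Let $h$ be the $\lceil(1-\delta)m\rceil$-th smallest score. With probability at least $1-\alpha$, the sets $\{y:s(x,y)\le B\}$ cover at least a fraction $1-\delta$ of the new group, where $s$ is the score function. This is the guarantee studied by Duchi et al. (2025). Here the new group may be larger than the calibration groups, at the price of assuming conditionally i.i.d. observations.

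### 3.3 Recalibrating a within-group bound

Suppose that each group, including the new one, has an additional pilot sample $Z$. Let $b(Z)$ be any finite preliminary bound for a monotone target $h_0$, such as the batch PI bound for bounded scores. The function $h(z;s)=h_0(s)-b(z)$ satisfies Condition 1. Hence $b(Z_{K+1})+B$ is a valid bound for $h_0$, and it matches the oracle additive correction of $b$ up to the excess in Theorem 2. When that excess vanishes and $T$ has a continuous law, this removes the over-coverage that Lee et al. (2024) report for the mean.

## 4 Discussion

Monotonicity in a single score raises the largest batch that groups of size $n$ can calibrate from $n$ to $n^{2-o(1)}$. Our bounds also describe how this limit depends on the number of groups.

The upper and lower bounds still differ by a power of $\log L$, and the lower bound does not cover $n<m<C_\alpha n$. We have not optimized constants, and we make no claim that Algorithm 1 is informative at everyday sample sizes. Theorem 3 shows that a very large $K$ is unavoidable for a guarantee over the whole class. Rates for particular targets may be much faster, and adapting the signed measure to $h$ is a natural next problem.

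## Appendix A: Construction of the signed measure

Besides the usual tail bounds for independent sums, we use two classical results.

- *Bernstein's inequality for polynomials* (DeVore and Lorentz, 1993, Chapter 4). A trigonometric polynomial $u$ of degree at most $k$ satisfies $\|u'\|_1\le k\|u\|_1$ on the circle.
- *The DKW inequality* (Massart, 1990). The empirical distribution function of $N$ i.i.d. observations satisfies $\mathbb P\{\|F_N-F\|_\infty>x\}\le2e^{-2Nx^2}$.

Write $A(t)=\arcsin\sqrt t$ and $v(t)=\sqrt{t(1-t)}$. For $y,t\in[0,1]$,
$$|A(y)-A(t)|\le a\ \Longrightarrow\ |y-t|\le2av(t)+a^2,\tag{2}$$
$$|y-t|\le av(t)\ \Longrightarrow\ |A(y)-A(t)|\le2a.\tag{3}$$
The first is Taylor's theorem for $\sin^2$. The second follows from $y-t=\sin(A(y)-A(t))\sin(A(y)+A(t))$, since the last factor is at least $v(t)$.

### A.1 Weighted samplers

A *sampler* receives $N$ distinct inputs and a finite list of targets in $(0,1)$. It may compare the inputs and use auxiliary randomness, but it cannot read their values. It returns a real weight $w$, and it either fails or selects an input $Y(t)$ for each target $t$. Its *output* is the list of selected values, or a failure symbol. Its *cost* is at most $b$ if $|w|\le e^b$ always.

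A sampler is *exact* if, for i.i.d. uniform inputs, $\mathbb E[w\,\mathbb 1\{\text{output}\in\cdot\}]$ is a probability measure. We call this measure the *effective law*. Fubini's theorem gives two composition rules. In both, weights multiply and costs add.

1. Suppose that a further step uses fresh inputs and depends on the past only through the values already selected. If its conditional effective law is a probability kernel, the combined sampler is exact, and the effective laws compose in the usual way.
2. Suppose that weighted selections from disjoint blocks each have a continuous, strictly increasing effective distribution function $F$ on $[0,1]$. We may use them as the inputs of an exact sampler. The combination is exact. After applying $F$, its output has the same effective law as for uniform inputs.

We may therefore analyze the constructions below as ordinary randomized algorithms under their effective laws.

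### A.2 Placing one point

**Lemma 1.** Let $p$ be a polynomial probability density on $[0,1]$ of degree less than $k$, and let $N\ge2k$. Let $\beta_i$ be the density of the $i$-th of $N$ uniform order statistics. Then $p=\sum_{i=1}^Na_i\beta_i$, where $\sum_i|a_i|\le\exp(2k^2/N)$.

*Proof.* Let $F(x)=\int_0^xp$ and $g(\theta)=F(\sin^2(\theta/2))$. Then $g$ is an even trigonometric polynomial of degree at most $k$, with variation one on $[0,\pi]$.

Let $\mathcal V$ be convolution with the probability density proportional to $\cos^{2N}(\theta/2)$. It multiplies frequency $j$ by
$$\binom{2N}{N+j}\Big/\binom{2N}N=\prod_{l>N}\Big(1-\frac{j^2}{l^2}\Big),\qquad |j|\le N.$$
On trigonometric polynomials of degree at most $k$, we thus have $\mathcal V^{-1}=\prod_{l>N}(I+l^{-2}\partial_\theta^2)^{-1}$. By Bernstein's inequality and the Neumann series, its $L^1$ operator norm is at most
$$\prod_{l>N}(1-k^2/l^2)^{-1}\le\exp(2k^2/N).$$
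It commutes with differentiation. So the even function $u=\mathcal V^{-1}g$ has variation at most $\exp(2k^2/N)$ on $[0,\pi]$.

In the identity $g=\mathcal Vu$, expand the kernel as
$$\big(\cos\tfrac\theta2\cos\tfrac\varphi2+\sin\tfrac\theta2\sin\tfrac\varphi2\big)^{2N}.$$
The odd terms integrate to zero, which gives
$$F(x)=\sum_{i=0}^Nb_i\binom Nix^i(1-x)^{N-i},\qquad b_i=\int_0^\pi u\,d\pi_i,$$
where $d\pi_i\propto\sin^{2i}(\varphi/2)\cos^{2N-2i}(\varphi/2)\,d\varphi$. The same expansion for $u\equiv1$ shows that each $\pi_i$ has mass one.

These measures have monotone likelihood ratios, so they admit a coupling $\varphi_0\le\dots\le\varphi_N$. Hence $\sum_i|b_i-b_{i-1}|$ is at most the variation of $u$. Differentiating $F$ gives the claim with $a_i=b_i-b_{i-1}$. ∎

To use Lemma 1, select rank $i$ with probability proportional to $|a_i|$, and return the weight $\operatorname{sign}(a_i)\sum_j|a_j|$. This sampler is exact, with effective density $p$.

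**Lemma 2.** Let $x\in[0,1]$ and $0<a\le1$, and let $q\ge2$ be an integer. If $N\ge Cq/a$, there is an exact sampler of cost at most $Cq^2/(a^2N)$ whose selected point $X$ satisfies $|A(X)-A(x)|\le a$ with effective probability at least $1-e^{-q}$.

*Proof.* Put $\theta_0=2A(x)$ and $l=\lceil C/a\rceil$, and take the Jackson-type kernel
$$J(\varphi)=\Big(\frac{\sin(l\varphi/2)}{l\sin(\varphi/2)}\Big)^{2q}.$$
Let $\varphi\in[-\pi,\pi]$ have density proportional to $J(\varphi)|\sin(\theta_0+\varphi)|$, and let $X=\sin^2((\theta_0+\varphi)/2)$. The density of $X$ at $\sin^2(\theta/2)$ is proportional to $J(\theta-\theta_0)+J(\theta+\theta_0)$. It is therefore a polynomial of degree at most $q(l-1)$.

On $|\varphi|\le1/l$, we have $J\ge4^{-q}$ and
$$|\sin(\theta_0+\varphi)|+|\sin(\theta_0-\varphi)|\ge c(\sin\theta_0+|\varphi|).$$
So the normalizing integral for $\varphi$ is at least $c4^{-q}(\sin\theta_0+1/l)/l$.

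On $|\varphi|>a$, we have $J\le(\pi/(l|\varphi|))^{2q}$ and $|\sin(\theta_0+\varphi)|\le(\sin\theta_0+1/l)\,l|\varphi|$. Consequently,
$$\mathbb P\{|\varphi|>a\}\le C(2\pi)^{2q}(la)^{2-2q}\le e^{-q}$$
when the constant defining $l$ is large. Since $|A(X)-A(x)|\le|\varphi|/2$, Lemma 1 completes the proof. ∎

### A.3 Placing many points

Write $\operatorname{logit}t=\log(t/(1-t))$.

**Lemma 3.** There is an absolute constant $C_1$ with the following property. Let $R\ge1$, let $q\ge C_1$ be an integer, and suppose that
$$\frac{C_1q^3e^{R/2}}N\le\tau\le\frac{e^{-R/2}}{C_1},\qquad R+\frac R{N\tau^2}\le e^{q/4}.\tag{4}$$
For any finite list of targets with $|\operatorname{logit}t|\le R$, there is an exact sampler on $N$ inputs with cost at most $Cq^6R/(N\tau^2)$. With effective probability at least $1-e^{-q/2}$, it succeeds and satisfies $|Y(t)-t|\le\tau v(t)$ for all targets.

*Proof.* **The grid.** Let $\Delta_0=\min\{1,N\tau^2/(200q^2)\}$. Divide the logit range $[-R,R]$ into $D=2^d$ equal cells of width $\Delta\in(\Delta_0/2,\Delta_0]$. By (4), $D\le800q^2e^{q/4}\le e^{q/3}$, and $d+3\le q$.

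We have $dt/d(\operatorname{logit}t)=v(t)^2$, and $\log v(t)^2$ is 1-Lipschitz in $\operatorname{logit}t$. So a closed cell containing $t$ has length between $\Delta v(t)^2/e$ and $e\Delta v(t)^2$. Since $v(t)\ge e^{-R/2}/2$, condition (4) implies that
$$\text{every closed cell containing }t\text{ has length at least }4\tau v(t).\tag{5}$$

Set aside $d+3$ disjoint blocks of $M=\lfloor N/q\rfloor\ge N/(2q)$ inputs. Two blocks place the two extreme grid points. The next $d$ blocks place the other grid points, in rounds of bisection on the logit scale. The last block handles targets inside the cells. Put $\tau_0=\tau/(2q)$.

**A bisection step.** Suppose that $s<s'$ are consecutive grid points already placed, and that $t$ is their logit midpoint. Define
$$g=s'-s,\qquad x=\frac{t-s}g,\qquad u=gx(1-x),\qquad a=\frac{\tau_0v(t)}{6\sqrt{gu}}.$$
Since $u\ge\frac12\min\{t-s,s'-t\}$, (5) gives $\tau_0v(t)\le u\le g$. In particular, $a\le1$.

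Count the inputs of the current block in $(Y(s),Y(s'))$. If their number $N'$ is less than $Mg/4$, fail. Otherwise apply Lemma 2 to them, with parameters $x,a,q$, and call the selected point $Y(t)$. The lemma applies because (4) gives $aN'\ge M\tau_0v(t)/24\ge Cq$.

The intervals in a round are disjoint. Given which fresh inputs fall in which interval, those inputs are independent and uniform on their intervals. So each round is exact.

Each extreme grid point is placed by the same step, with $(s,s')=(0,1)$, $Y(0)=0$ and $Y(1)=1$. Here $u=v(t)^2$, and $\tau_0v(t)\le u$ still holds.

**The cost.** Whenever it is executed, a step costs at most
$$\frac{Cq^2}{a^2Mg}\le\frac{Cq^5}{N\tau^2}\cdot\frac u{v(t)^2}.$$
In a bisection round, $u\le\min\{t-s,s'-t\}$. On the side of $t$ away from $1/2$, we have $v\le v(t)$. Hence $u/v(t)^2$ is at most half the logit length of $(s,s')$. These ratios sum to at most $R$ in each round. Summing over the rounds and the two extreme points gives the cost bound.

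**The accuracy.** Call a step good if its count is sufficient and the event in Lemma 2 holds. We claim that, while all steps are good, every point placed by round $i$ has error at most $(i+1)\tau_0v(t)\le\tau v(t)/2$. The extreme points form round zero.

By the induction hypothesis and (5),
$$g/2\le Y(s')-Y(s)\le3g/2.\tag{6}$$
If $X$ is the relative position of $Y(t)$ in this interval, then
$$Y(t)-t=(1-x)(Y(s)-s)+x(Y(s')-s')+(Y(s')-Y(s))(X-x).\tag{7}$$
Since $v$ is concave, the first two terms contribute at most $i\tau_0v(t)$. By (2), the last contributes at most
$$3a\sqrt{gu}+\tfrac32ga^2\le\tau_0v(t).$$
This proves the claim. By (4)–(6) and the Chernoff bound, the conditional probability of an insufficient count is at most $e^{-Mg/16}\le e^{-q}$.

**Targets inside cells.** For each cell $(s,s')$, of length $g$, count the $N'$ inputs of the last block in $(Y(s),Y(s'))$. Again fail if $N'<Mg/4$. To a target at relative position $x$ in the cell, assign the $\lceil xN'\rceil$-th of these inputs, with weight one.

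By DKW, except with probability $2e^{-2q}$, all relative errors in this cell are at most $\sqrt{q/N'}$. The last term of (7) is then at most
$$3\sqrt{qg/M}\le5v(t)\sqrt{2q^2\Delta/N}\le\tau v(t)/2.$$
The other terms contribute at most $\tau v(t)/2$. A union bound over steps and cells gives an exceptional probability of at most $CDe^{-q}\le e^{-q/2}$. ∎

### A.4 Proof of Theorem 1

**Part (a).** Set
$$\ell=\log(en),\qquad q=\lceil C\log(e\Lambda)\rceil,\qquad\varepsilon=C_2q^{7/2}\sqrt{\frac\ell{n\Lambda}}.$$
We choose the constant in $q$, then $C_2$, and then $C_0$ sufficiently large.

If $\eta\ge1$, any point mass satisfies (1). Otherwise, since $m\ge n$, we have $n\varepsilon^2\le1/144$ and $\ell\le\Lambda$. Since $\Lambda\le n$ and $q\le C\ell$, we also have
$$n\varepsilon\ge cC_2q^4.\tag{8}$$

We construct an exact sampler on $n$ inputs, of cost at most $\Lambda/2$, for arbitrary targets in $(0,1)$. With effective probability at least $1-1/\Lambda$, it will succeed and satisfy
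$$|A(Y(t))-A(t)|\le6\varepsilon\quad\text{for all targets}.\tag{9}$$
First move each target to the nearest point of $[\varepsilon^2,1-\varepsilon^2]$. This changes $A(t)$ by at most $2\varepsilon$. By (3), it now suffices to achieve $|Y(t)-t|\le2\varepsilon v(t)$.

**The center and the moderate tails.** Apply Lemma 3 to $N=\lfloor n/2\rfloor$ inputs, with $\tau=\varepsilon$ and
$$e^{R/2}=\frac{N\varepsilon}{C_1q^3}.$$
The preceding bounds give $e^{R/2}\ge4$ and $R\le\ell$, and they imply (4). This handles the targets in $[e^{-R},1-e^{-R}]$, at cost at most $Cq^6\ell/(n\varepsilon^2)$.

**The extreme tails.** We treat the lower tail; the upper tail is symmetric. Each remaining target lies in an interval $[1/(4k^2),1/k^2]$, where $k$ is a power of two with
$$e^{R/2}/2\le k\le1/\varepsilon.$$
The ratio of these limits is at most $\Lambda$, so there are at most $q$ such values of $k$. Give each value, in each tail, its own block of $\lfloor n/(4q)\rfloor$ unused inputs.

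Fix $k$, and consider the polynomial density of degree less than $2k$ defined by
$$p_k(\sin^2(\theta/2))\propto\Big(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\Big)^4.$$
At $x=\sin^2(\theta/2)$, the right side is at most $\min\{1,(k^2x)^{-2}\}$, so its integral is at most $2/k^2$. It is at least $3^{-4}$ for $x\le2/k^2$. Hence
$$p_k\ge c_0k^2\quad\text{on }[0,2/k^2],\qquad c_0=1/162.\tag{10}$$
The distribution function $F_k$ of $p_k$ therefore maps our targets into $[c_0/4,1-c_0]$.

Put $R_0=\log(4/c_0)$, and set
$$\tau_k=c_1k\varepsilon,\qquad N_k=\lceil C_1q^3e^{R_0/2}/\tau_k\rceil,\qquad c_1=\min\{c_0,e^{-R_0/2}/C_1\}.$$
Split the block into $N_k$ equal sub-blocks, discarding any remainder. By (8), each has size at least $cnk\varepsilon/q^4\ge4k$. Use Lemma 1 to select from each sub-block one point with effective density $p_k$. The total cost of these selections is at most
$$CN_k\,\frac{k^2q^4}{nk\varepsilon}\le\frac{Cq^7}{n\varepsilon^2}.$$

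Feed the selected points into Lemma 3, with parameters $(N_k,R_0,\tau_k)$ and targets $F_k(t)$. The lower limit on $k$ gives
$$\frac1{N_k\tau_k^2}\le\frac C{q^3k\varepsilon}\le\frac C{n\varepsilon^2}.$$
So (4) holds, and this stage costs at most $Cq^6/(n\varepsilon^2)$.

By the second composition rule, with effective probability at least $1-e^{-q/2}$, all these targets satisfy
$$|F_k(Y(t))-F_k(t)|\le c_0k\varepsilon/2\le c_0/2.$$
By (10), this forces $Y(t)\le2/k^2$, and then $|Y(t)-t|\le\varepsilon/(2k)\le2\varepsilon v(t)$.

The total cost of the construction is at most
$$\frac{C(q^6\ell+q^8)}{n\varepsilon^2}\le\frac{C\Lambda}{C_2^2}\le\frac\Lambda2.$$
The total exceptional probability is at most $(2q+1)e^{-q/2}\le1/\Lambda$. This proves (9).

**The signed measure.** Run the sampler on uniform inputs $U_1,\dots,U_n$, with independent uniform targets $V_1,\dots,V_m$. Define
$$\mu_0(r)=\mathbb E\big[w\,\mathbb 1\{\text{success, and }Y(V_j)\text{ has rank }r_j\text{ for all }j\}\big].$$
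The relative order of the inputs is independent of their order statistics. Thus, for bounded $f$,
$$\sum_r\mu_0(r)\,\mathbb Ef(U_{(r)})=\mathbb E_{\rm eff}\big[\mathbb 1\{\text{success}\}f(Y(V_1),\dots,Y(V_m))\big],\tag{11}$$
where the right side uses the effective law. The total mass of $\mu_0$ lies in $[1-1/\Lambda,1]$. Add the missing mass at an arbitrary rank vector to obtain $\mu$. Then $\|\mu\|\le e^{\Lambda/2}+1\le e^\Lambda$.

**Comparison with a real batch.** Composing each coordinate of $f$ with the quantile function of $P$ preserves monotonicity. So we may assume that $P$ is uniform on $(0,1)$.

Put $a=6\varepsilon\le1/2$. Define $V_j^\pm$ by $A(V_j^\pm)=A(V_j)\pm a$, clipped to $[0,\pi/2]$. Set $f(V^+)=1$ if a coordinate of $V^+$ equals one, and $f(V^-)=0$ if a coordinate of $V^-$ equals zero. On the event (9),
$$f(V^-)\le f(Y(V_1),\dots,Y(V_m))\le f(V^+).\tag{12}$$

The variable $A(V_j)$ has density $\sin2\varphi$. The variable $A(V_j^+)$ has density $\sin2(\varphi-a)$ on $[a,\pi/2)$, and an atom of mass $\sin^2a$ at $\pi/2$. Their squared Hellinger distance $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ satisfies
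$$H^2\le2a^2+\int_a^{\pi/2}\frac{4a^2\,d\varphi}{2\sin(2\varphi-a)\cos a}=2a^2+\frac{2a^2}{\cos a}\log\cot\frac a2\le4a^2\log\frac2a.$$
The same bound holds for $V_j^-$ by symmetry.

Squared Hellinger distance is subadditive over products, and total variation is at most $H$. Since $\varepsilon\ge1/n$, the laws of $V^\pm$ are within total variation $12\varepsilon\sqrt{m\ell}$ of the law of $V$. By (11) and (12), the left side of (1) is at most $12\varepsilon\sqrt{m\ell}+2/\Lambda\le\eta$.

**Part (b).** Keep the same $q$. Clip the targets to $[\rho/2,1-\rho/2]$, and apply only Lemma 3, with
$$N=n,\qquad R=\log(2/\rho),\qquad\tau=C'_\rho q^3/\sqrt{n\Lambda}.$$
Choose $C'_\rho$ and then $C_\rho$ large. Unless the claimed bound is trivial, (4) holds, $\tau\le\rho/4$, and the cost is at most $\Lambda/2$. Define $\mu$ as before.

By Hoeffding's inequality, except with probability $2e^{-m\rho^2/2}\le C_\rho/\Lambda$, the relevant order statistics of $V$ lie in $[\rho/2,1-\rho/2]$. In that case, on the event of Lemma 3, the corresponding order statistics of the selected points are within $\tau$ of them.

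Let $\phi_\pm$ be the increasing bijection of $[0,1]$ that equals $t\pm\tau$ on $[\rho/2,1-\rho/2]$ and is linear on each remaining interval. For trimmed $f$, (12) then holds with $V_j^\pm=\phi_\pm(V_j)$. These variables have density $1+O(\tau/\rho)$. So the total variation distance between the batches is at most $C_\rho\tau\sqrt m$, which proves the claim. ∎

## Appendix B: Additional proofs

### B.1 Proof of Theorem 2

Let $G(t)=\mathbb P\{T\le t\}$. Condition on $(Z_i,P_i)$ and apply Theorem 1 to $\mathbb 1\{h(Z_i;\cdot)>t\}$. Since $\mu$ has total mass one, $\sup_t|\mathbb E\widehat G(t)-G(t)|\le\eta$.

For each of the two signs, apply DKW to the variables that equal $T_i^*$ when $\mu(r^i)$ has that sign and $\infty$ otherwise. It follows that
$$\mathbb P\{\|\widehat G-G\|_\infty\le\kappa\}\ge1-1/K.$$

If $\kappa+1/K>\alpha$, validity is immediate. Otherwise, on the displayed event, right-continuity of $\widehat G$ gives $G(B)\ge1-\alpha+1/K$, where $G(\infty)=1$. Since $T$ is independent of $B$, validity follows.

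On the same event, $B\le Q_{1-\alpha+2\kappa+1/K}$. The excess is therefore at most $2\kappa+1/K$. Finally, $L/4\le\Lambda\le L$ and $W\le K^{1/4}$. So the terms other than $\eta$ are at most $C/\sqrt L\le C\sqrt{m/(nL)}$. ∎

### B.2 Proof of Theorem 3

We hide a sign vector in each group. Under one model it is uniform, and under the other it is a random codeword. The calibration data can hardly distinguish the two models, whereas a batch of size $m$ can.

**Parameters.** Let $a_0$ be a large even integer depending on $\alpha$, and set
$$d=a_0\lceil L\rceil,\qquad D=1000d,\qquad\theta^2=\frac1{1000e^3a_0n},$$
$$J=\frac12\log\frac{e^3n}{\lceil L\rceil},\qquad\gamma=\min\{1,J/D\}.$$
Choose $C_\alpha$ so that $m\theta^2\ge1000$. Let $p_i\propto e^{-2\gamma i}$ be a probability vector on $[D]$, and put $w_i=p_i^{-1/2}$. Then $p_i\ge e^{-2J}/D=\theta^2$.

A score is a pair $(I,\sigma)\in[D]\times\{-1,1\}$. We order these pairs lexicographically and identify them with $1,\dots,2D$. For $b\in\{-1,1\}^D$, define
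$$P_b(i,\sigma)=\frac{p_i}2(1+\theta w_ib_i\sigma).$$

**The two models.** Choose $r$ with $(1000e)^d<2^r\le2(1000e)^d$, so that $2^r\le e^{D/64}$. Since $\sum_{j\le d}\binom Dj\le(1000e)^d$, we can greedily choose $g_1,\dots,g_D\in\mathbb F_2^r$ such that any $d$ of them are linearly independent. Put $b(z)_i=(-1)^{g_i\cdot z}$.

Under $\Pi_0$, the group distribution is $P_b$ with $b$ uniform. Under $\Pi_1$, it is $P_{b(z)}$ with $z$ uniform on $\mathbb F_2^r$. In both models, any $d$ coordinates of $b$ are independent uniform signs.

**The calibration data.** Relative to the product of the distributions $p_i/2$, one group has likelihood ratio
$$\sum_{F\subset[n]}\theta^{|F|}\,\mathbb E_b\prod_{j\in F}w_{I_j}b_{I_j}\sigma_j.$$
Terms for different $F$ are orthogonal, and the term for $F$ has squared norm at most $(\theta^2D)^{|F|}$. The terms with $|F|\le d$ coincide in the two models. Since $n\theta^2D\le d/e^3$, the squared $L^2$ distance between the likelihood ratios is at most
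$$4\sum_{j>d}\binom nj(\theta^2D)^j\le4\sum_{j>d}e^{-2j}\le e^{-2d}.$$
If $L=n$, this distance is zero, because $d\ge n$. Otherwise $K=e^L\le e^{d/2}$. In either case, the laws of the full calibration data are within total variation $e^{-d/2}$.

**A monotone statistic.** Let $u_1=0$ and $u_{i+1}=u_i+w_i+w_{i+1}$. For $C_z=\{i:b(z)_i=1\}$, define
$$f_z(i,\sigma)=u_i+\sigma w_i\mathbb 1\{i\in C_z\}.$$
Each $f_z$ is nondecreasing, since $u_i+w_i=u_{i+1}-w_{i+1}$. Extend it to a nondecreasing function on $\mathbb R$. The statistic
$$M=\max_z\sum_{j=1}^mf_z(S_j)$$
is symmetric and monotone. We can write $M=X+\max_z\Psi_z$, where
$$X=\sum_{j=1}^mu_{I_j},\qquad\Psi_z=\sum_{j=1}^m\sigma_jw_{I_j}\mathbb 1\{I_j\in C_z\}.$$
The law of $X$ does not depend on $b$.

Given $b$, the mean of $\Psi_z$ is $\theta m\sum_{i\in C_z}b_i$. Its summands have second moment at most $D$ and absolute value at most $1/\theta$. Bernstein's tail inequality gives
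$$\mathbb P_b\{|\Psi_z-\mathbb E_b\Psi_z|>\theta mD/20\}\le2e^{-\theta^2mD/1000}\le2e^{-D}.\tag{13}$$

Under $\Pi_0$, Hoeffding's inequality and a union bound give $\max_z\sum_{i\in C_z}b_i\le D/4$, except with probability $e^{-D/64}$.

Under $\Pi_1$, limited independence gives $\mathbb E(\sum_ib_i)^d\le(dD)^{d/2}$. Hence the true $z$ satisfies $\sum_{i\in C_z}b_i=|C_z|\ge2D/5$, except with probability $(25d/D)^{d/2}\le e^{-d}$.

Combine these facts with (13) and a union bound over $z$. Each of the following then holds except with probability $3e^{-d}$:
$$M\le X+0.30\,\theta mD\ \text{ under }\Pi_0,\qquad M\ge X+0.35\,\theta mD\ \text{ under }\Pi_1.\tag{14}$$

**Separation.** We have $u_i\le2\sum_{j\le i}w_j\le4w_i/\gamma$, so $\operatorname{Var}X\le16mD/\gamma^2$. By Chebyshev's inequality and the pigeonhole principle, some $x$ satisfies
$$\mathbb P\{x<X\le x+\theta mD/20\}\ge\omega:=c\min\{1,\theta\gamma\sqrt{mD}\}.$$
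Substituting the parameters gives
$$\omega\ge c_\alpha\min\Big\{1,\log\frac{en}L\sqrt{\frac m{nL}}\Big\}.$$

Also $\omega\ge c/\sqrt D$, because $\theta\sqrt m\ge1$ and $\gamma\ge1/D$. Put $\bar\alpha=\min\{\alpha,1-\alpha\}$. For $a_0$ large, we thus have $e^{-d/2}\le\bar\alpha\omega/20$. By (14), the increasing event $E=\{M>x+0.35\,\theta mD\}$ satisfies
$$\mathbb P_{\Pi_1}(E)-\mathbb P_{\Pi_0}(E)\ge\omega-6e^{-d}\ge\omega/2.\tag{15}$$

**Reduction to prediction.** Take $h=\mathbb 1_E$. By (15) and monotonicity, $E$ holds when all scores are maximal and fails when all are minimal.

Define $\Pi_j'$ as follows. With probability $\bar\alpha$, draw the group distribution from $\Pi_j$. With probability
$$\alpha-\bar\alpha\,\{\mathbb P_{\Pi_0}(E)+\mathbb P_{\Pi_1}(E)\}/2\in[0,1-\bar\alpha],$$
use the point mass at the largest score. Otherwise use the point mass at the smallest score. The total variation bound is preserved, and
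$$\mathbb P_{\Pi_0'}\{T=1\}\le\alpha-\bar\alpha\omega/4,\qquad\mathbb P_{\Pi_1'}\{T=1\}\ge\alpha+\bar\alpha\omega/4.$$

Suppose that a valid procedure has excess at most $\varepsilon=\bar\alpha\omega/10$. Under $\Pi_0'$, we have $Q_{1-\alpha+\varepsilon}=0$, so $B\le0$ with probability at least $1-\varepsilon$. Under $\Pi_1'$, the miscoverage probability is then at least
$$\alpha+\bar\alpha\omega/4-\varepsilon-e^{-d/2}>\alpha.$$
This contradicts validity. ∎

### B.3 Proof of Corollary 1

By de Finetti's theorem, both sequences are mixtures of i.i.d. sequences. Apply (1) with $\Lambda=n$ to the indicator of the event, and average over each mixing measure. The two signed sums agree, because they depend only on the law of the first $n$ coordinates. This gives the upper bound. The lower bound is (15) with $L=n$ and $\alpha=1/2$, where the two laws of $n$ observations coincide. ∎

### B.4 Proof of Proposition 1

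Let $p>n$ be prime, and encode the elements of $\mathbb F_p^2$ as distinct real scores. Within a group, observations have the form $(X,\psi(X))$, with $X$ uniform on $\mathbb F_p$. Under $\Pi_0$, $\psi$ is a uniformly random function. Under $\Pi_1$, it is a uniformly random polynomial of degree less than $n$. By interpolation, the two models give the same calibration law.

Let $h$ indicate that the batch lies on the graph of a polynomial of degree less than $n$. Then $T=1$ under $\Pi_1$. Under $\Pi_0$, the first $n+1$ observations already give $\mathbb P\{T=1\}\le(n+1)^2/p$.

Fix $\varepsilon<\min\{\alpha,1-\alpha\}$ and take $p$ large. A procedure with excess at most $\varepsilon$ has $B\le0$ with probability at least $1-\varepsilon$ under $\Pi_0$, and hence under $\Pi_1$. Its miscoverage under $\Pi_1$ is at least $1-\varepsilon>\alpha$, so it is not valid.

For the second statement, give an observation with score $s$ the pair of scores $(s,-s)$. Distinct batches of such pairs are incomparable in the coordinatewise order. The indicator of the upper set generated by the batches with $h=1$ is therefore monotone and agrees with $h$ on all such batches. The same argument applies. ∎
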